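\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\G}{{\mathcal G}}

\begin{document}

\title{Network-Independent Service Chain Composition:\\ When the Least-Work Order Is Optimal\\ on Every Cloud Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functions of a network service can often be executed in more than one order. Since they compress or expand the flow, the order affects the load on every link and processor. We ask whether the best order depends on the network. We work in the cloud network model of Feng, Llorca, Tulino, and Molisch, in which flows are divisible, every node can run every function, and the work of a function is proportional to its input. For constant scaling factors and arbitrary precedence constraints, the answer is no: any order that minimizes the total work on a single server attains, on every network, the capacity region and the minimum cost of policies that choose the order packet by packet. It can also match their backlog in every timeslot, up to an additive constant. The result extends to services whose flow size is a log-submodular function of the set of executed functions. Among strictly compressing services with distinct sizes, this is exactly the condition under which a network-independent optimal order exists for all processing requirements. For arbitrarily correlated functions that never expand the flow, a least-work order supports a fraction $1-1/e$ of the capacity region of every network, and this constant is tight for such orders. The proofs rest on a test, involving only two-node networks, for when one service chain can replace another.
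\end{abstract}

\section{Introduction}

In a cloud network, packets are processed by a sequence of software functions while they travel from source to destination. Feng, Llorca, Tulino, and Molisch \cite{dcnc} described each function by two numbers: the work $r$ that it needs per unit of input, and the factor $\xi$ by which it scales the flow. For given service chains, they characterized the capacity region and gave dynamic cloud network control (DCNC) algorithms that achieve it at nearly minimum cost. They pointed out that this region is shaped by the structure of the services as well as by the topology.

The structure is often partly up to the operator. Inspection must precede encryption, but two filters may run in either order. One expects the right choice to depend on the network. Scarce bandwidth seems to call for the strongest compression first, and a weak source for the cheapest function first. Accordingly, the order is commonly optimized together with placement and routing \cite{mehraghdam,beck,ma}. DCNC could do the same by keeping a queue for every set of functions that a packet may have received, but a service with $M$ functions then needs up to $2^M$ queues per node and destination.

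In this work, we ask how the two dependences interact: \emph{does the best structure of a service depend on the network that carries it?} We show that, in the model of \cite{dcnc}, it does not. Call an order \emph{least-work} if it minimizes the total number of operations per unit of source flow. This criterion makes no mention of links. Nevertheless, such an order is optimal for every topology, every set of capacities and costs, and every demand, including networks in which computation is free and only bandwidth is scarce.

All results assume, as \cite{dcnc} does, divisible flows, nodes that can run every function, and work proportional to input size. Our contributions are the following:
\begin{itemize}
\item We determine when one chain can replace another on every network, allowing for given factors of extra processing and transmission capacity. Finitely many two-node networks decide the question (Theorem~\ref{thm:test}).

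\item For constant scaling factors, and more generally for log-submodular flow sizes, we prove that every least-work order attains the capacity region and minimum cost of per-packet reordering (Theorem~\ref{thm:main}). Precedence constraints are arbitrary, and functions may expand the flow. DCNC with at most $M+1$ queues per node, service, and destination is therefore optimal among all reordering policies.

\item For the same services, any reordering policy can be imitated online in a least-work order, with no larger cost in any timeslot and with only a constant added to the backlog (Theorem~\ref{thm:path}).

\item For strictly compressing services with distinct sizes, log-submodularity is necessary for a network-independent optimal order to exist for all processing requirements (Theorem~\ref{thm:converse}).

\item For arbitrarily correlated functions that never expand the flow, we find the exact worst-case tradeoff between the extra processing and the extra bandwidth that a least-work order needs. In particular, it supports a fraction $1-1/e$ of the capacity region, and no more in the worst case (Theorem~\ref{thm:corr}).
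\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:region} compares the capacity regions of different chains. Section~\ref{sec:comp} gives the main theorem and the resulting algorithm, and Section~\ref{sec:perf} studies backlog and correlated functions. Examples, extensions, and conclusions follow in Sections~\ref{sec:num}--\ref{sec:concl}. Proofs are in the appendices.

\section{Related Work}
\label{sec:related}

Throughput-optimal control is known for service chains \cite{dcnc}, for mixed-cast traffic \cite{ucnc}, and for services described by directed acyclic graphs \cite{dag}. These works take the service structure as an input. Flexible orders have been studied mainly through mathematical programs and heuristics for joint composition and embedding \cite{mehraghdam,beck,ma,allybokus}, and recently through queue-aware online reordering \cite{rqsafe}. These models place discrete function instances, whereas ours shares divisible flow among nodes, so our results do not settle their problems.

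The closest result is due to Srivastava, Munagala, and Widom \cite{smw}. They minimize the cost of evaluating filters along a hierarchy of increasingly powerful nodes. For independent filters without precedence constraints, their optimal plan uses the classical rank order. The corresponding special case of Theorem~\ref{thm:main} is close to their result, and we do not claim it as new. We go beyond it to arbitrary capacitated networks, arbitrary precedence constraints, expanding functions, dependent scaling factors, and queuing dynamics. In the different setting where each filter has its own processor, throughput is maximized by mixing several orders \cite{dh}.

Our proofs use three ideas from scheduling. The lower envelope of a plot of size against work was introduced by Babcock et al.\ \cite{chain} to minimize memory on one processor. Lemma~\ref{lem:prefix} is a decomposition theorem in the style of Sidney \cite{sidney75}. Such theorems are known for discounted and related objectives, which cover independent compressing functions \cite{gg,sidney81}, and for submodular search \cite{flv}; see \cite{hhl} for a recent overview. We need a version for log-submodular sizes that may rise and fall, and we prove it in full. Finally, the proof of Theorem~\ref{thm:corr} splices a good prefix onto an optimal order, as in bicriteria scheduling \cite{sw}, and then uses the differential inequality behind randomized ski rental \cite{ski}.

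To our knowledge, the existence of one order that maximizes the capacity region of every cloud network has not been considered before.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Cloud Network Model}

The network is that of \cite{dcnc}: a directed graph $\G=(\mathcal V,\mathcal E)$ operating in slotted time. We call both nodes and links \emph{resources}. For each resource $\nu$, we have:
\begin{itemize}
\item $C_{\nu,k}$, $w_{\nu,k}$: the capacity and the cost of allocation level $k$, chosen in each timeslot from a finite set
\item $C_\nu=\max_k C_{\nu,k}$: the largest capacity
\item $e_\nu$: the cost per unit of load
\end{itemize}
All of these are nonnegative. The load of a node is measured in operations, and that of a link in flow units. Every node can run every function.

\subsection{Service Model}

A service $\phi\in\Phi$ has a set $\M$ of $M$ functions and a partial order $\prec$ on $\M$. We omit the index $\phi$ when possible. A set $I\subseteq\M$ is \emph{closed} if it contains all predecessors of its members. Unions and intersections of closed sets are closed. We write $I+f$ for $I\cup\{f\}$.

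After the functions in a closed set $I$ have been executed, one unit of source flow has \emph{size} $\sigma(I)>0$, where $\sigma(\emptyset)=1$. If $f\notin I$ and $I+f$ is closed, then $f$ may be executed next, which takes $r_f\,\sigma(I)$ operations, with $r_f>0$. The constant scaling factors of \cite{dcnc} correspond to
\begin{equation}
\label{eq:product}
\sigma(I)=\prod\nolimits_{f\in I}\xi_f,\qquad \xi_f>0.
\end{equation}
A service is \emph{log-submodular} if, for all closed $I$ and $J$,
\begin{equation}
\label{eq:logsub}
\sigma(I\cup J)\,\sigma(I\cap J)\le\sigma(I)\,\sigma(J).
\end{equation}
In words, executing more functions beforehand never increases the scaling factor of a function. Under \eqref{eq:product}, equality holds in \eqref{eq:logsub}. A service is \emph{non-expanding} if $\sigma(J)\le\sigma(I)$ whenever $I\subseteq J$. Filters with arbitrary correlations are of this kind.

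A \emph{sequence} $P$ is a list of distinct functions whose initial sets are all closed. We write $I(P)$ for its set of functions, and $W(P)$ for the number of operations that it takes per unit of source flow. An \emph{order} $\pi$ is a sequence containing all the functions. Let $\pi(m)$ be its $m$-th function, and $\pi_m$ the set of its first $m$ functions. The size and the cumulative work at \emph{stage} $m$ are
\begin{equation*}
s_m=\sigma(\pi_m),\qquad x_m=\sum\nolimits_{l\le m}r_{\pi(l)}\,s_{l-1}.
\end{equation*}
An order is a service chain in the sense of \cite{dcnc}, with parameters $r^{(m)}=r_{\pi(m)}$ and $\xi^{(m)}=s_m/s_{m-1}$. It is \emph{least-work} if it minimizes $X(\pi)\triangleq x_M$.

\subsection{Queuing Model}

Commodity $(d,\phi,I)$ consists of the packets of service $\phi$ for destination $d$ that have received the functions in $I$. Only commodities with $I=\emptyset$ have exogenous arrivals. These are i.i.d.\ over time, with mean rates $\bm\lambda$. Commodity $(d,\phi,\M)$ leaves the network on reaching $d$.

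In each timeslot, a packet can cross one link or receive one function. A policy chooses allocation levels and assigns flow rates whose loads fit within the allocated capacities. As in \cite{dcnc}, an assigned rate may exceed the available backlog, in which case the excess is wasted. Each queue thus satisfies
\begin{equation}
\label{eq:queue}
Q(t+1)\le\big[Q(t)-\mu^{\rm out}(t)\big]^++\mu^{\rm in}(t)+A(t),
\end{equation}
where $\mu^{\rm out}$ and $\mu^{\rm in}$ are the total assigned rates out of and into the queue, and $A$ denotes exogenous arrivals. Queues are initially empty. The cost $h(t)$ is the sum over resources of the allocation cost and of $e_\nu$ times the assigned load.

\subsection{Problem Formulation}

A policy for $\Phi$ may choose the next function of each packet on the basis of the whole history of the system. The capacity region $\Lambda(\G,\Phi)$ is the closure of the set of rates for which some policy achieves $Q(t)/t\to0$ with probability $1$ at every queue. Fixing one order for each service yields a set of chains $\Phi^*$, and clearly $\Lambda(\G,\Phi^*)\subseteq\Lambda(\G,\Phi)$. We ask whether $\Phi^*$ can be chosen, without knowing $\G$ or $\bm\lambda$, so that nothing is lost.

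\section{Capacity Regions of Different Chains}
\label{sec:region}

A \emph{route} from $s$ to $d$ is a walk from $(s,\emptyset)$ to $(d,\M)$ made of two kinds of steps. A step $(i,I)\to(j,I)$ puts load $\sigma(I)$ on link $(i,j)$, and a step $(i,I)\to(i,I+f)$ puts load $r_f\sigma(I)$ on node $i$. Every route executes the functions in some order.

A \emph{routing} of $\bm\lambda$ gives nonnegative rates to finitely many routes, summing to the input rate for each source, destination, and service. It is \emph{feasible} if its total load $\bm L$ satisfies $L_\nu\le C_\nu$ for all $\nu$. Its cost is
\begin{equation*}
H(\bm L)=\sum\nolimits_\nu\Big(e_\nu L_\nu+\min_{\alpha}\sum\nolimits_k\alpha_kw_{\nu,k}\Big),
\end{equation*}
where $\alpha$ ranges over probability vectors with $\sum_k\alpha_kC_{\nu,k}\ge L_\nu$. The function $H$ is continuous and nondecreasing. Let $\overline h^*(\bm\lambda,\Phi)$ be the least cost of a feasible routing.

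For chains, \cite[Theorem~1]{dcnc} states, in terms of link and processing flows, that $\Lambda$ is the set of rates having a feasible routing and that $\overline h^*$ is the minimum average cost. The extension to our services is routine.

\begin{lem}
\label{lem:routes}
We have $\bm\lambda\in\Lambda(\G,\Phi)$ if and only if $\bm\lambda$ has a feasible routing. No stabilizing policy has average cost below $\overline h^*(\bm\lambda,\Phi)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:routes}.
\end{proof}

Let $\pi$ and $\pi'$ be any two chains, and use primes for the quantities of $\pi'$. For $a,b>0$, we say that $\pi$ \emph{$(a,b)$-dominates} $\pi'$ if the following holds in every graph. Each route of $\pi'$ can be replaced by a probability distribution over routes of $\pi$ with the same endpoints, whose mean load is at most $a$ times the original load at every node and at most $b$ times the original load at every link. For $a=b=1$, we simply say that $\pi$ \emph{dominates} $\pi'$. For $c\ge0$, define
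\begin{align*}
F_\pi(c)&\triangleq\min_m\,(x_m+c\,s_m),\\
\overline F_\pi(c)&\triangleq\min_m\,(X(\pi)-x_m+c\,s_m).
\end{align*}

\begin{thm}
\label{thm:test}
Let $X=X(\pi)$ and $X'=X(\pi')$. The following are equivalent:
\begin{enumerate}
\item $\pi$ $(a,b)$-dominates $\pi'$.
\item For each stage $n$ of $\pi'$, chain $\pi$ has a feasible routing of unit rate on the network consisting of a source of capacity $ax'_n$, a destination of capacity $a(X'-x'_n)$, and a link of capacity $bs'_n$ from the former to the latter.
\item $X\le aX'$ and, for all stages $n$ and all $c\ge0$,
\begin{align}
F_\pi(c)&\le a\,x'_n+b\,c\,s'_n,\label{eq:fwd}\\
\overline F_\pi(c)&\le a\,(X'-x'_n)+b\,c\,s'_n.\label{eq:bwd}
\end{align}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

Theorem~\ref{thm:test} removes the topology from the comparison. It also identifies the part of a chain that a network can detect. Let the \emph{envelope} $g_\pi:[0,X]\to\mathbb R$ be the largest convex function with $g_\pi(x_m)\le s_m$ for all $m$. Call the stages at the vertices of its graph, including $0$ and $M$, \emph{corners}. The triple $(X,F_\pi,\overline F_\pi)$ is determined by $g_\pi$. Conversely, $F_\pi$ determines the minimum and the decreasing part of $g_\pi$, and $(X,\overline F_\pi)$ determines its increasing part. This proves the following.

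\begin{cor}
\label{cor:env}
Two chains have the same capacity region on every network if and only if they have the same envelope. Their minimum costs then agree as well. In particular, the functions between consecutive corners can be fused into a single function without loss.
\end{cor}

\section{Service Chain Composition}
\label{sec:comp}

\subsection{Optimality of Least-Work Orders}

\begin{thm}
\label{thm:main}
In a log-submodular service with arbitrary precedence constraints, an order dominates all orders if and only if it is least-work. Hence, if every service in $\Phi$ is log-submodular and $\Phi^*$ consists of one least-work order for each, then, on every cloud network $\G$,
\begin{equation*}
\Lambda(\G,\Phi^*)=\Lambda(\G,\Phi),\qquad
\overline h^*(\bm\lambda,\Phi^*)=\overline h^*(\bm\lambda,\Phi)
\end{equation*}
for all $\bm\lambda\in\Lambda(\G,\Phi)$. This applies in particular to arbitrary constant scaling factors.
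\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The parameter $c$ in $F_\pi(c)$ is the price of bandwidth in units of computation. For each $c$, some sequence is the best one to execute before a transmission. The content of Theorem~\ref{thm:main} is that a least-work order passes through such a sequence for every $c$ at once, and likewise for the functions to be executed after a transmission.

\subsection{Composition and Control}

Theorem~\ref{thm:main} separates the problem into an offline part, which looks only at the service, and an online part, which is unchanged from \cite{dcnc}:
\begin{enumerate}
\item Find a least-work order for each service.
\item Fuse the functions between consecutive corners.
\item Run DCNC on the resulting chains.
\end{enumerate}
For rates interior to the capacity region of a set of chains, DCNC with control parameter $V$ achieves average cost $\overline h^*+O(1/V)$ and average backlog $O(V)$ \cite[Theorem~2]{dcnc}. For log-submodular services, Theorem~\ref{thm:main} and Corollary~\ref{cor:env} show that these guarantees now hold relative to all reordering policies. Each node keeps at most $M+1$ queues per service and destination.

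Step 1 is a classical single-server problem. Under \eqref{eq:product}, it is solved by sorting by $(\xi_f-1)/r_f$ in nondecreasing order when there are no precedence constraints, and in $O(M\log M)$ time when the constraints are series-parallel \cite{ms,ik}. In general, it is a shortest path problem over the closed sets, and it is hard for general precedence constraints or correlated filters \cite{bms,psc}. No exact method can avoid it, since it is the throughput problem of a one-node network. For log-submodular services, Theorem~\ref{thm:main} shows that the network adds nothing to the difficulty of choosing the order.

\section{Performance Analysis}
\label{sec:perf}

\subsection{Cost and Backlog in Every Timeslot}

Equal capacity regions leave open the possibility that reordering reduces congestion, for instance by reacting to a burst. The next theorem bounds any such gain. Let $Q_i(t)$ and $Q^*_i(t)$ be the total backlogs at node $i$ under a policy for $\Phi$ and a policy for $\Phi^*$, respectively.

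\begin{thm}
\label{thm:path}
Let the services in $\Phi$ be log-submodular, and let $\Phi^*$ consist of least-work orders, with parameters $r^{(\phi,m)}$ and $\xi^{(\phi,m)}$. For every causal policy for $\Phi$, there is a causal policy for $\Phi^*$ that, for every arrival sequence and in every timeslot $t$, chooses the same allocation levels, incurs no larger cost, and satisfies
\begin{equation}
\label{eq:backlog}
Q^*_i(t)\le Q_i(t)+C_i\sum_{(d,\phi)}\sum_{m=1}^{M_\phi}\frac{\xi^{(\phi,m)}}{r^{(\phi,m)}},\qquad\forall i\in\mathcal V.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

The additive term is one timeslot of processor output for each commodity. It does not depend on the policy or on the arrivals. Hence, reordering can improve the optimal tradeoff between cost and backlog by at most this constant, however close the cost is to its minimum or the load to capacity. The imitating policy serves as a benchmark, and we do not claim that it is distributed or efficient.

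\subsection{Necessity of Log-Submodularity}

\begin{thm}
\label{thm:converse}
Fix $\M$, $\prec$, and $\sigma$. Suppose that distinct closed sets have distinct sizes and that $\sigma(J)<\sigma(I)$ whenever $I\subsetneq J$. Then an order that dominates all orders exists for every choice of $r_f>0$ if and only if $\sigma$ is log-submodular.
\end{thm}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Among such services, it is therefore redundancy between functions that makes the best order depend on the network. When it does, Theorem~\ref{thm:test} shows that each order is beaten on some two-node network.

\subsection{Correlated Functions}

Redundancy is common, since two filters may drop many of the same packets. If no function expands the flow, the resulting loss is bounded, whatever the correlations.

\begin{thm}
\label{thm:corr}
For $\theta>0$, let
\begin{equation*}
a_\theta=\frac1{1-e^{-\theta}},\qquad b_\theta=\frac{\theta}{1-e^{-\theta}}.
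\end{equation*}
In a non-expanding service with arbitrary precedence constraints, every least-work order $(a_\theta,b_\theta)$-dominates all orders. Hence, if the services in $\Phi$ are non-expanding and $\Phi^*$ consists of least-work orders, then, on every cloud network,
\begin{equation}
\label{eq:frac}
(1-1/e)\,\Lambda(\G,\Phi)\subseteq\Lambda(\G,\Phi^*).
\end{equation}
These bounds are tight. If $a\le a_\theta$ and $b\le b_\theta$, with at least one inequality strict, then some non-expanding service has a unique least-work order that fails to $(a,b)$-dominate another order. In particular, $1-1/e$ cannot be increased in \eqref{eq:frac}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:corr}.
\end{proof}

For example, $\theta=3$ shows that about $5.2\%$ more processing capacity and $3.16$ times the link capacity make up for all reordering of non-expanding services. The tightness statement concerns least-work orders. We do not determine the best constant achievable by other network-independent rules.

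\section{Numerical Examples}
\label{sec:num}

The following values are computed directly from the definitions.

\subsection{A Weak Source}

Let $f$ have $(r,\xi)=(2,1/4)$, and let $f'$ have $(r,\xi)=(1,3/4)$. Running $f$ first takes $9/4$ operations in total, and running $f'$ first takes $5/2$. Suppose that a source with unit input rate can perform one operation per timeslot. It cannot apply $f$ to all of its flow, so it seems natural to run $f'$ there and transmit at rate $3/4$. The least-work order instead applies $f$ to half of the flow, and transmits at rate $5/8$. This is how divisibility enters Theorem~\ref{thm:main}.

\subsection{Precedence Constraints and Expansion}

Consider functions $A,B,C,D$ with $(r,\xi)$ equal to $(1,4)$, $(1,1/16)$, $(4,1/2)$, and $(1/10,1/10)$, and with $A\prec B$, $A\prec D$, and $C\prec D$. The five orders have the following total work.
\begin{center}
\begin{tabular}{ccccc}
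\hline
$ABCD$&$ACBD$&$ACDB$&$CABD$&$CADB$\\
\hline
$6.0125$&$19.0125$&$17.4$&$6.5125$&$4.9$\\
\hline
\end{tabular}
\end{center}
The points $(x_m,s_m)$ of $CADB$ are $(0,1)$, $(4,0.5)$, $(4.5,2)$, $(4.7,0.2)$, and $(4.9,0.0125)$, so its envelope is a single segment. The service, which has eight closed sets, is thus equivalent in capacity and cost to one function with $(r,\xi)=(4.9,1/80)$. Choosing the smallest available scaling factor first, in the spirit of \cite{mehraghdam}, gives $CABD$. This order loses about $25\%$ of the throughput of one node, and it is better on no network.

\subsection{The Abilene Services}

The two services simulated in \cite{dcnc} have unit processing ratios and scaling factors $(1,3)$ and $(1/4,1)$. Both are sorted by $(\xi-1)/r$. Allowing their functions to be swapped would therefore change neither the capacity region nor the minimum cost of that experiment.

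\section{Extensions and Limitations}
\label{sec:ext}

\subsection{Other Resource Models}

Domination compares loads and does not involve capacities. Theorems~\ref{thm:main} and~\ref{thm:corr} thus carry over to any model whose capacity region consists of the rates having a routing with load in a given downward-closed set. This covers links that share a medium and nodes that share a processing budget.

\subsection{Unrestricted Sizes}

Some assumption on $\sigma$ is needed for any constant guarantee. Take two unconstrained functions with $r_f=1$, $r_{f'}=\epsilon$, $\sigma(\{f\})=\epsilon^2$, $\sigma(\{f'\})=\epsilon$, and $\sigma(\{f,f'\})=1$, where $0<\epsilon<1$. On one node, running $f$ first supports less than a fraction $2\epsilon$ of the optimal rate. On two nodes with ample processors and a unit link, running $f'$ first supports only a fraction $\epsilon$.

\subsection{Location-Dependent Functions}

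The results also fail if functions are tied to particular nodes. If a one-way link joins a source that hosts only $f$ to a destination that hosts only $f'$, then $f$ must run first, whatever the total work.

\section{Conclusions}
\label{sec:concl}

We asked whether the best order of a service depends on the cloud network that carries it, when flows are divisible and every node can run every function. For constant scaling factors, and for log-submodular sizes in general, it does not. Minimizing the work on one server is optimal for throughput and cost on every network, and optimal for backlog up to an additive constant. For correlated functions that never expand the flow, the same rule achieves a fraction $1-1/e$ of the capacity region, and no more in the worst case. Whether a different network-independent rule does better for such functions remains open.

\appendices

\section{Proof of Lemma \ref{lem:routes}}
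\label{app:routes}

Given a feasible routing, regard each order as a separate chain, and split the arrivals among the orders at random, in the proportions of the routing. Then \cite[Theorem~1]{dcnc} gives $\bm\lambda\in\Lambda(\G,\Phi)$.

Conversely, take a stabilizing policy and a sample path on which the arrival averages tend to $\bm\lambda$ and $Q(t)/t\to0$. The flow delivered in the first $t$ timeslots is a sum of routes. Deleting cycles only reduces loads, and leaves routes from a fixed finite set. Dividing by $t$ gives a routing of $\bm\lambda-o(1)$. Its load on each resource is at most the time average of the allocated capacity, so it is feasible, and its cost is at most $\frac1t\sum_{\tau<t}h(\tau)$. Now pass to a subsequence along which this average tends to its lower limit and the route rates converge. The limit is a feasible routing of $\bm\lambda$ with no larger cost. Finally, the set of rates having a feasible routing is closed, since finitely many routes suffice.

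\section{Proof of Theorem \ref{thm:test}}
\label{app:test}

\subsection{From 1) to 2) and from 2) to 3)}

Consider the route of $\pi'$ that runs $n$ functions at the source, crosses the link, and runs the others at the destination. Replacing it as in 1) gives 2).

On this network, a route of $\pi$ is determined by the stage $m$ at which it crosses the link. So 2) gives a random stage $m$ with
\begin{equation*}
\E\,x_m\le ax'_n,\quad \E(X-x_m)\le a(X'-x'_n),\quad \E\,s_m\le bs'_n.
\end{equation*}
Adding the first two inequalities gives $X\le aX'$. Adding $c$ times the third to each of the first two gives \eqref{eq:fwd} and \eqref{eq:bwd}.

\subsection{From 3) to 1)}

Write $g=g_\pi$, and let $x^*$ minimize $g$. By \eqref{eq:fwd} and its limit as $c\to\infty$, no linear functional with nonnegative coefficients separates $(ax'_n,bs'_n)$ from the closed convex set ${\rm conv}\{(x_m,s_m)\}+\mathbb R_+^2$. The point therefore lies in this set, so $g(u)\le bs'_n$ for some $u\le ax'_n$. Since $g$ is nonincreasing on $[0,x^*]$,
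\begin{equation}
\label{eq:left}
g\big(\min\{ax'_n,\,x^*\}\big)\le bs'_n.
\end{equation}
In the same way, \eqref{eq:bwd} yields
\begin{equation}
\label{eq:right}
g\big(\max\{X-a(X'-x'_n),\,x^*\}\big)\le bs'_n.
\end{equation}
Define
\begin{equation*}
z_n={\rm median}\big\{X-a(X'-x'_n),\ x^*,\ ax'_n\big\}.
\end{equation*}
The first entry is at most the third, because $X\le aX'$. Hence $z_n$ is one of the arguments of $g$ in \eqref{eq:left} and \eqref{eq:right}. With $M'$ the last stage of $\pi'$, we obtain
\begin{equation}
\label{eq:z}
\begin{gathered}
z_0=0,\qquad z_{M'}=X,\qquad g(z_n)\le bs'_n,\\
0\le z_n-z_{n-1}\le a(x'_n-x'_{n-1}).
\end{gathered}
\end{equation}

We next turn positions in $[0,X]$ into stages of $\pi$. Let $U$ be uniform on $(0,1)$. If $m<m'$ are consecutive corners and $x_m\le z\le x_{m'}$, set
\begin{equation*}
\kappa(z)=
\begin{cases}
m',&\text{if } U\le (z-x_m)/(x_{m'}-x_m),\\
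m,&\text{otherwise}.
\end{cases}
\end{equation*}
For each value of $U$, the map $\kappa$ is nondecreasing, with $\kappa(0)=0$ and $\kappa(X)=M$. Moreover,
\begin{equation}
\label{eq:round}
\E\,x_{\kappa(z)}=z,\qquad \E\,s_{\kappa(z)}=g(z).
\end{equation}

Given a route of $\pi'$, follow the same links, being at stage $\kappa(z_n)$ of $\pi$ whenever the given route is at stage $n$. Where the given route runs its $n$-th function, run the functions of $\pi$ that lead from stage $\kappa(z_{n-1})$ to stage $\kappa(z_n)$, if any. This is a random route of $\pi$. By \eqref{eq:round}, the mean loads of its steps are $z_n-z_{n-1}$ at nodes and $g(z_n)$ on links. So \eqref{eq:z} proves 1).

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\subsection{A Decomposition Lemma}

To be able to reverse a service, we allow work to depend on the output as well as on the input.

\begin{lem}
\label{lem:prefix}
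Let $\sigma$ be log-submodular. Suppose that executing $f$ after a closed set $J$ takes $r_f\sigma(J)+\tilde r_f\sigma(J+f)$ operations, where $r_f,\tilde r_f\ge0$ are not both zero. Fix $c>0$. Among the sequences that minimize $W(P)+c\,\sigma(I(P))$, let $P$ be a longest one, and put $I=I(P)$. Then every least-work order $\pi$ has $\pi_{|I|}=I$ and $x_{|I|}=W(P)$.
\end{lem}

\begin{proof}
We may assume $I\ne\emptyset$. Let $F^*=W(P)+c\,\sigma(I)$.

\emph{Step 1: every closed $J\subsetneq I$ has $\sigma(J)>\sigma(I)$.}
Let $J$ be a closed subset of $I$ of minimum size, and suppose that $J\neq I$. For each initial set $S$ of $P$, we have $\sigma(S\cup J)\ge\sigma(J)$, so \eqref{eq:logsub} gives $\sigma(S\cap J)\le\sigma(S)$. Delete from $P$ the functions outside $J$. No remaining function takes more work than before, so the total work strictly decreases. Since $\sigma(J)\le\sigma(I)$, this contradicts the choice of $P$.

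\emph{Step 2: splitting $\pi$.}
For $0\le m\le M$, put
\begin{equation*}
u_m=\sigma(\pi_m\cap I),\qquad v_m=\sigma(\pi_m\cup I)/\sigma(I).
\end{equation*}
Then $u_0=v_0=1$, and $s_m\ge u_mv_m$ by \eqref{eq:logsub}. These sequences need not be monotone, so we also use their running minima
\begin{equation*}
\hat u_m=\min_{l\le m}u_l,\qquad \hat v_m=\min_{l\le m}v_l.
\end{equation*}
By Step 1, $\hat u_M=\sigma(I)$. For $f=\pi(m)$, define
\begin{equation*}
\omega_m=
\begin{cases}
r_fu_{m-1}+\tilde r_fu_m,&\text{if } f\in I,\\
r_fv_{m-1}+\tilde r_fv_m,&\text{if } f\notin I.
\end{cases}
\end{equation*}
In the first case, $\omega_m$ is the work of $f$ in the restriction of $\pi$ to $I$. In the second case, $\sigma(I)\omega_m$ is its work in the order $\pi^P$ that consists of $P$ followed by the remaining functions as they appear in $\pi$. Let
\begin{align*}
Y_m&=\sum\nolimits_{l\le m,\ \pi(l)\in I}\omega_l+c\,\hat u_m-F^*,\\
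Z_m&=\sum\nolimits_{l\le m,\ \pi(l)\notin I}\omega_l+c\,(\hat v_m-1).
\end{align*}
We claim that
\begin{equation}
\label{eq:signs}
Y_m\ge0,\qquad Z_m\ge0,\qquad Z_m>0\ \text{ if }\pi_m\not\subseteq I.
\end{equation}

Choose $l\le m$ with $u_l=\hat u_m$. The first $l$ functions of $\pi$, restricted to $I$, form a sequence whose objective value is at most $Y_m+F^*$. Hence $Y_m\ge0$.

Now choose $l\le m$ with $v_l=\hat v_m$. If $\pi_l\subseteq I$, then $\hat v_m=1$, so $Z_m$ is a sum of positive terms, and this sum is nonempty when $\pi_m\not\subseteq I$. Otherwise, the initial segment of $\pi^P$ with set $\pi_l\cup I$ is longer than $P$, so its objective value exceeds $F^*$. That value is at most $F^*+\sigma(I)Z_m$, so $Z_m>0$. This proves \eqref{eq:signs}.

\emph{Step 3: summation by parts.}
Let $\Psi_m=x_m+c\,\hat u_m\hat v_m$. If $\pi(m)\in I$, then $v_m=v_{m-1}$ and $Z_m=Z_{m-1}$, and $x_m-x_{m-1}\ge\hat v_{m-1}\omega_m$. If $\pi(m)\notin I$, then $u_m=u_{m-1}$ and $Y_m=Y_{m-1}$, and $x_m-x_{m-1}\ge\hat u_{m-1}\omega_m$. In both cases,
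\begin{align}
\Psi_m-\Psi_{m-1}\ge{}&\hat v_{m-1}(Y_m-Y_{m-1})\notag\\
&+\hat u_{m-1}(Z_m-Z_{m-1}).\label{eq:step}
\end{align}
Since $\hat v$ is positive and nonincreasing, \eqref{eq:signs} gives
\begin{align*}
\sum_{m=1}^M\hat v_{m-1}(Y_m&-Y_{m-1})\\
&=-Y_0+\hat v_MY_M+\sum_{m=1}^M(\hat v_{m-1}-\hat v_m)Y_m\\
&\ge -Y_0=F^*-c.
\end{align*}
Similarly, since $Z_0=0$,
\begin{equation*}
\sum_{m=1}^M\hat u_{m-1}(Z_m-Z_{m-1})=\sigma(I)Z_M+\Delta,
\end{equation*}
where $\Delta=\sum_{m=1}^M(\hat u_{m-1}-\hat u_m)Z_m$ is a sum of nonnegative terms. Summing \eqref{eq:step} and using $\Psi_0=c$, we get
\begin{equation*}
X(\pi)+c\,\sigma(I)\hat v_M\ge F^*+\sigma(I)Z_M+\Delta.
\end{equation*}
After substituting for $F^*$ and $Z_M$, the terms containing $c$ cancel, leaving
\begin{equation*}
X(\pi)\ge W(P)+\sigma(I)\!\!\sum_{\pi(l)\notin I}\!\!\omega_l+\Delta=X(\pi^P)+\Delta.
\end{equation*}
As $\pi$ is least-work, $\Delta=0$.

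\emph{Step 4: conclusion.}
Let $m$ be the position in $\pi$ of the last function of $I$. By Step 1, $\hat u_{m-1}>\sigma(I)=\hat u_m$. So $\Delta=0$ forces $Z_m=0$, and \eqref{eq:signs} gives $\pi_m\subseteq I$. Hence $\pi_m=I$. Finally, $x_m\ge W(P)$ by the choice of $P$, and $x_m\le W(P)$ because $X(\pi)\le X(\pi^P)$.
\end{proof}

\subsection{Proof of the Theorem}

Let $\pi$ be least-work and let $\pi'$ be any order. We verify condition 3) of Theorem~\ref{thm:test} with $a=b=1$. The inequality $X\le X'$ holds by assumption, and the case $c=0$ is trivial. For $c>0$, Lemma~\ref{lem:prefix} with $\tilde r_f=0$ shows that $F_\pi(c)$ is the minimum of $W(P)+c\,\sigma(I(P))$ over all sequences. This gives \eqref{eq:fwd}.

For \eqref{eq:bwd}, reverse the partial order. The closed sets become the complements of the original ones. Give such a set $J$ the size $\sigma(\M\setminus J)/\sigma(\M)$, which is again log-submodular, and charge $r_f$ per unit of \emph{output}. In the reverse of any order, every size and every amount of work is the original one divided by $\sigma(\M)$. So the reverse of $\pi$ is least-work, and Lemma~\ref{lem:prefix} applied to it gives \eqref{eq:bwd}.

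Thus $\pi$ dominates all orders. Conversely, by Theorem~\ref{thm:test}, an order that dominates all orders is least-work.

Now take any feasible routing for $\Phi$, and replace each route by routes of the chosen least-work order. No load increases, so the new routing is feasible and costs no more. Lemma~\ref{lem:routes} completes the proof.

\section{Proof of Theorem \ref{thm:path}}
\label{app:path}

\subsection{A Causal Choice of Positions}

The positions $z_n$ of Appendix~\ref{app:test} depend on $X'$, and hence on future decisions. We first remove this dependence.

Fix a service and its least-work order $\pi$, with total work $X$, envelope $g$, and minimizer $x^*$. For a closed set $I$, let $R(I)$ be the least work needed to execute the remaining functions. Suppose that a packet has so far passed through the sets $I_0=\emptyset,I_1,\dots,I_n$, with cumulative work $x'_0,\dots,x'_n$. Define
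\begin{equation*}
z_n=\max\Big\{\min\{x'_n,x^*\},\ \max_{l\le n}\big(X-R(I_l)\big)\Big\}.
\end{equation*}
We claim that \eqref{eq:z} holds with $a=b=1$ and $s'_n=\sigma(I_n)$.

Clearly, $z_n$ is nondecreasing. Also $z_0=0$ and $z_M=X$, because $R(\emptyset)=X$ and $R(\M)=0$. The bound on $z_n-z_{n-1}$ follows from $R(I_{n-1})\le x'_n-x'_{n-1}+R(I_n)$. It remains to bound $g(z_n)$. By Theorem~\ref{thm:main}, inequalities \eqref{eq:left} and \eqref{eq:right} hold with $a=b=1$ for every order.

If $z_n\le x^*$, then $g(z_n)\le g(\min\{x'_n,x^*\})\le\sigma(I_n)$ by \eqref{eq:left}.

Otherwise, $z_n=X-R(I_l)>x^*$ for some $l\le n$. Let $J$ be a closed superset of $I_l$ of minimum size, so that $\sigma(J)\le\sigma(I_n)$. For every closed $S\supseteq I_l$, we have $\sigma(S\cap J)\ge\sigma(J)$, and hence $\sigma(S\cup J)\le\sigma(S)$ by \eqref{eq:logsub}. An optimal continuation from $I_l$, with the functions of $J$ skipped, is therefore a continuation from $J$ that takes no more work. Thus $X-R(J)\ge z_n>x^*$. Apply \eqref{eq:right} to an order that passes through $J$ and then continues optimally. Since $g$ is nondecreasing on $[x^*,X]$,
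\begin{equation*}
g(z_n)\le g(X-R(J))\le\sigma(J)\le\sigma(I_n).
\end{equation*}

\subsection{The Imitating Policy}

The new policy simulates the given one, and divides the simulated flow into parcels with a common history. Measure parcels in units of source flow. Give each parcel with position $z_n$ a \emph{shadow} at the same node, namely the same amount of source flow, distributed over the stages of $\pi$ according to the law of $\kappa(z_n)$.

When a parcel crosses a link, so does its shadow. When a parcel receives its $n$-th function, its shadow advances from $\kappa(z_{n-1})$ to $\kappa(z_n)$ within the same timeslot. By \eqref{eq:z} and \eqref{eq:round}, the shadows put no more load on any resource than the parcels do, and their total size at node $i$ is at most $Q_i(t)$.

The new policy copies the allocation levels, and assigns as flow rates the amounts moved and processed by the shadows. These assignments are feasible and cost no more.

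A shadow may receive several functions in one timeslot, which a real packet cannot, so we must still bound the real queues. Fix a node $i$ and a commodity of stage $m$, other than a final commodity at its destination, whose real queue is always empty. Let $Q$ and $\tilde Q$ be its real and shadow backlogs. Put $K=C_i\,\xi^{(\phi,m)}/r^{(\phi,m)}$, with $K=0$ if $m=0$. We have
\begin{equation*}
\tilde Q(t+1)=\tilde Q(t)-\mu^{\rm out}(t)+\mu^{\rm in}(t)+A(t).
\end{equation*}
Shadow flow that leaves this queue during timeslot $t$ was either present at the start of the timeslot or produced by the local processor during it. Hence $\mu^{\rm out}(t)\le\tilde Q(t)+K$. If $Q(t)\le\tilde Q(t)+K$, then \eqref{eq:queue} gives
\begin{align*}
Q(t+1)&\le\tilde Q(t)+K-\mu^{\rm out}(t)+\mu^{\rm in}(t)+A(t)\\
&=\tilde Q(t+1)+K.
\end{align*}
Induction on $t$ and summation over the commodities prove \eqref{eq:backlog}.

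\section{Proof of Theorem \ref{thm:converse}}
\label{app:converse}

Sufficiency is Theorem~\ref{thm:main}. Suppose that \eqref{eq:logsub} fails for two closed sets. Join their intersection to each of them by a chain of closed sets that adds one function at a time. The unions of members of the two chains form a grid, and \eqref{eq:logsub} is the product of the corresponding inequalities for the squares of this grid. So some square violates it. That is, there are closed sets $I$, $I+f$, and $I+f'$ for which
\begin{equation*}
\alpha=\frac{\sigma(I+f)}{\sigma(I)},\quad
\beta=\frac{\sigma(I+f')}{\sigma(I)},\quad
\tau=\frac{\sigma(I+f+f')}{\sigma(I)}
\end{equation*}
satisfy $\tau>\alpha\beta$. By the hypotheses, we may assume $1>\alpha>\beta>\tau$. Put
\begin{equation*}
\delta=(\tau-\alpha\beta)/4,\qquad \eta=\delta(\alpha-\beta)/2.
\end{equation*}
Then $0<\eta<\delta<1-\alpha$. Set $r_f=1-\alpha-\eta$ and $r_{f'}=1-\beta$. Give the functions in $I$ the ratio $\epsilon$, and give all other functions a ratio larger than $2/\min_J\sigma(J)$.

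We minimize $W(P)+c\,\sigma(I(P))$ for $c\in\{1,1+\delta\}$, first with $\epsilon=0$. The empty sequence has value $c<2$, so a minimizer uses only functions in $I+f+f'$. Executing all of $I$ first does not increase the work, and it strictly decreases the final size if part of $I$ was missing. So a minimizer contains $I$. After dividing by $\sigma(I)$ and subtracting $c$, the best values for the four possible sets are
\begin{align*}
I:&\quad 0,\\
I+f:&\quad -\eta-(c-1)(1-\alpha),\\
I+f':&\quad -(c-1)(1-\beta),\\
I+f+f':&\quad 4\delta-\eta-(c-1)(1-\tau)>0.
\end{align*}
For $c=1$, the only minimizing set is $I+f$. For $c=1+\delta$, it is $I+f'$, since $\delta(\alpha-\beta)=2\eta$. There are finitely many sequences, so both statements remain true for small $\epsilon>0$.

By \eqref{eq:fwd}, an order that dominates all orders attains both minima. It would then have both $I+f$ and $I+f'$ as initial sets, which is impossible.

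\section{Proof of Theorem \ref{thm:corr}}
\label{app:corr}

\subsection{Achievability}

Let $\pi$ be least-work. We verify condition 3) of Theorem~\ref{thm:test}. Since $a_\theta,b_\theta\ge1$, we have $X\le a_\theta X'$. Also $\overline F_\pi(c)\le c\,\sigma(\M)\le b_\theta c\,s'_n$, which is \eqref{eq:bwd}.

For \eqref{eq:fwd}, let $c>0$, let $P$ be any sequence, and put $y=\sigma(I(P))$. Execute $P$, and then the remaining functions as they appear in $\pi$. Each remaining function $\pi(m)$ has an input of size $\sigma(I(P)\cup\pi_{m-1})\le\min\{y,s_{m-1}\}$. This order takes at least $X(\pi)=\sum_m r_{\pi(m)}s_{m-1}$ operations, so
\begin{equation}
\label{eq:excess}
\sum\nolimits_{m=1}^Mr_{\pi(m)}\,[s_{m-1}-y]^+\le W(P).
\end{equation}

Let $t_m=\sum_{l\le m}r_{\pi(l)}$ and $t_{M+1}=\infty$. Let $D$ be the continuous function with $D(0)=0$ and slope $s_m$ on $[t_m,t_{m+1})$. Then $D(t_m)=x_m$, and on this interval
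\begin{equation*}
D(t)+c\,D'(t)\ge x_m+c\,s_m\ge F_\pi(c).
\end{equation*}
Multiplying by $e^{t/c}$ and integrating gives
\begin{equation*}
D(t)\ge(1-e^{-t/c})\,F_\pi(c).
\end{equation*}
On the other hand, $s_M\le y$, so \eqref{eq:excess} gives
\begin{equation*}
D(t)\le ty+\int_0^\infty[D'(u)-y]^+\,du\le ty+W(P).
\end{equation*}
Taking $t=\theta c$, we obtain $F_\pi(c)\le a_\theta W(P)+b_\theta\,c\,y$, which is \eqref{eq:fwd}.

For $\theta=1$, both factors equal $e/(e-1)$. Replacing every route of a feasible routing and multiplying all rates by $1-1/e$ proves \eqref{eq:frac}.

\subsection{Tightness}

Fix integers $N>\ell\ge1$, and let $q=e^{-\theta/\ell}$. Take functions $f_1\prec\dots\prec f_N$, each with ratio $1-q$, and an unconstrained function $f_0$ with ratio $w$. After $f_1,\dots,f_n$, the size is $q^n$ if $f_0$ has not been executed, and $q^{\max\{n,\ell\}}$ if it has. Thus $f_0$ is a filter that drops exactly the packets dropped by $f_1,\dots,f_\ell$ together.

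Let $\psi(k)=1-q^k-k(1-q)q^k$. Then $\psi(0)=0$ and
\begin{equation*}
\psi(k+1)-\psi(k)=(k+1)(1-q)^2q^k>0.
\end{equation*}
Summing the geometric series, the order that runs $f_0$ after exactly $n$ other functions has total work
\begin{equation*}
1-q^N+q^n\big(w-\psi([\ell-n]^+)\big).
\end{equation*}
Set $w=\psi(\ell)+1/\ell$, and choose $N$ so large that $wq^N<q^\ell/\ell$. The last term is at least $q^\ell/\ell$ for $n<\ell$, and equals $wq^n$ for $n\ge\ell$. So the unique least-work order $\pi$ runs $f_0$ last. All its stages satisfy $x_m+s_m\ge1$, and hence $F_\pi(1)=1$.

The order $\pi'$ that runs $f_0$ first has $x'_1=w$ and $s'_1=e^{-\theta}$. If $\pi$ $(a,b)$-dominates $\pi'$, then \eqref{eq:fwd} gives $aw+be^{-\theta}\ge1$. As $\ell\to\infty$, we have $w\to w_\infty=1-(1+\theta)e^{-\theta}>0$, and
\begin{equation*}
a_\theta w_\infty+b_\theta e^{-\theta}=1.
\end{equation*}
If $a\le a_\theta$ and $b\le b_\theta$ with one inequality strict, domination therefore fails for large $\ell$. For $\theta=1$ and $a=b<e/(e-1)$, Theorem~\ref{thm:test} then supplies a two-node network on which $\pi$ supports less than a fraction $1/a$ of the rate supported by $\pi'$.

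\end{document}
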